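\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newcommand{\id}{\mathrm{id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dd}{\mathrm d}
\newcommand{\gd}[1]{\langle #1\rangle}

\title{Sequential SoS transport maps without the curse of dimensionality\\
for chains and weakly interacting Gibbs densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential transport methods approximate a density by composing Knothe--Rosenblatt (KR) maps along a tempering path.
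Their convergence theory assumes that each layer is accurate and does not say what this costs as the dimension $d$ grows.
We analyze the scheme of Zanger, Zahm, Cui and Schreiber, in which each layer minimizes a Monte Carlo $\alpha$-divergence over Sum-of-Squares (SoS) densities, here localized to the cube $[-1,1]^d$.
Under a dimension-uniform analyticity condition on the exact KR maps, we prove that $\mathcal O(d)$ layers of polylogarithmic degree and quasi-polynomially many evaluations recover the target within a factor $e^{\pm\varepsilon}$ at every point, with high probability.
We verify the condition for sufficiently weak analytic interactions of any range.
With a dyadic ordering of the variables, we also verify it for analytic chains of any fixed coupling strength perturbed by weak long-range interactions.
For this second class, if the interaction graph is known and has bounded degree, $\mathcal O(d^{1+\tau})$ layers suffice for any $\tau>0$, with program sizes and numbers of evaluations polynomial in $d/\varepsilon$.
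Conversely, $L$ layers with $m$ downward closed polynomial features each need $L\log m\gtrsim d$, even for a product target.
Composition therefore removes an exponential cost, and the depth we use is nearly optimal.
\end{abstract}

\section{Introduction}

Many computations in Bayesian inference and statistical physics involve a density $\pi\propto e^{-V}$ that is accessible only through evaluations of $V$.
Measure transport replaces $\pi$ by a pushforward $\widetilde\pi=\T_\sharp\rho$ of a simple reference $\rho$, which can be both sampled and evaluated.
When $\pi$ is far from $\rho$, the sequential method of \cite{CD,CDZ} builds $\T=Q_1\circ\dots\circ Q_L$ one layer at a time along the tempered densities $\pi_\beta\propto e^{-\beta V}$.
Layer $\ell$ is the Knothe--Rosenblatt (KR) map of a density $g_\ell$ fitted to the pullback
\begin{equation}\label{eq:pullback}
f_\ell=e^{-\beta_\ell V\circ\T_{\ell-1}}\det\nabla\T_{\ell-1},
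\qquad \T_{\ell-1}=Q_1\circ\dots\circ Q_{\ell-1}.
\end{equation}
Zanger, Zahm, Cui and Schreiber \cite{ZZCS} obtain $g_\ell$ by minimizing a Monte Carlo estimate of an $\alpha$-divergence over Sum-of-Squares (SoS) densities, which is a convex problem.
For another recent method based on iterated transport approximations, see \cite{SWM}.

The purpose of the composition is to reach, with small layers, targets that no affordable single layer can represent.
The available theory does not show that this happens in high dimension.
The error bounds of \cite{CD,CDZ,ZZCS} take the accuracy of each layer as a hypothesis.
This hypothesis is hard to check, because $f_\ell$ depends on all the earlier computed layers.
Unconditional rates are known for one layer, but they have the form $\exp(-cm^{1/d})$ for $m$ parameters \cite{WZ,ZM}.
The dimension-free rates in the second part of \cite{ZM} require the influence of the variables to decay summably.
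For Markov random fields, \cite{SBM} decomposes exact transports into low-dimensional ones, which is a different construction from tempering.
To our knowledge, no cost bound subexponential in $d$ has been proved for the scheme \eqref{eq:pullback} when all variables matter equally and the Kullback--Leibler divergence of $\pi$ from $\rho$ is of order $d$.

The first contribution of this paper is such a bound (Theorem~\ref{th:main}).
We work on $[-1,1]^d$ and assume that the partial derivatives of $V$, written in the exact KR coordinates of $\pi_\beta$, are analytic uniformly in $d$ and $\beta$.
We then show, for every $\alpha\in\R$, that $\mathcal O(d)$ layers of polylogarithmic degree give
\begin{equation}\label{eq:goal}
e^{-\varepsilon}\le \pi(x)/\widetilde\pi(x)\le e^{\varepsilon}\qquad\text{for all }x\in[-1,1]^d
\end{equation}
with high probability, at quasi-polynomial cost.
The proof covers truncation, sampling, and the propagation of both errors through the layers.
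We make two choices within the framework of \cite{ZZCS}.
The SoS cone is localized to the cube, a possibility mentioned in Remark~1 of that paper.
Also, unless the interactions are weak, the degree is lowered a bounded number of times along the path.

The second contribution is to verify the assumption from conditions on $V$ alone (Corollary~\ref{cor:cost}).
It holds for sufficiently weak analytic interactions, which may be dense and of any order.
With a dyadic ordering, it also holds for analytic chains of any fixed coupling strength, plus weak long-range interactions.
These targets include smoothing posteriors of state-space models with analytic log-densities on a compact state cube, and they can have exponentially many modes.
When their interaction graph is known and has bounded degree, features adapted to the graph make the cost polynomial in $d/\varepsilon$, with $\mathcal O(d^{1+\tau})$ layers.
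Weakly interacting models can be sampled by other means, and truncated expansions give quasi-polynomial approximations of many of their partition functions \cite{Bar}.
Our result is that a generic sequence of convex fits produces an invertible map satisfying \eqref{eq:goal}.

The third contribution is an elementary lower bound (Theorem~\ref{th:lower}), which shows that these depths are nearly optimal for polynomial features.
The $\mathcal O(1/L^2)$ bound of \cite{ZZCS} would suggest that $L\approx\sqrt d$ layers suffice.
We show that its contraction hypothesis must fail in that regime.

Section~\ref{sec:sos} sets up the SoS model and the norms in which errors are measured.
Section~\ref{sec:fit} analyzes one convex fit.
Section~\ref{sec:seq} contains the convergence theorem, its applications and the lower bound.
The longer proofs are in Appendix~\ref{app}.

\section{Sum-of-Squares densities on the cube}\label{sec:sos}

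Let $d\ge2$ and let $\rho$ be the uniform probability on $[-1,1]^d$.
All densities are taken with respect to $\rho$.
We write $\E$ for integration against $\rho$, and $\E_k$ for integration over $x_{k+1},\dots,x_d$ only.
The Legendre polynomials are normalized by $P_j(1)=1$.
For $\nu\in\N^d$ we set $P_\nu(x)=\prod_kP_{\nu_k}(x_k)$ and $|\nu|=\sum_k\nu_k$, and we expand functions as $F=\sum_\nu F_\nu P_\nu$.
Recall that $|P_\nu|\le1$ on the cube and that
\[
w_\nu:=(\E P_\nu^2)^{-1}=\prod_k(2\nu_k+1)\le3^{|\nu|}.
\]

\subsection{Index sets and the localized cone}

A \emph{generalized degree} is a function $\nu\mapsto\gd\nu$ on $\N^d$ that is subadditive and nondecreasing in each entry, with $\gd0=0$ and $\gd\nu\ge|\nu|$.
The sets $\Lambda_p=\{\nu:\gd\nu\le p\}$ are downward closed.
We say that the degree has \emph{growth} $h\ge1$ if $|\Lambda_p|\le e^{hp}$ for all $p\ge1$.

\begin{example}[Total degree]
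The choice $\gd\nu=|\nu|$, used in \cite{ZZCS}, has growth $h=\log(d+1)$.
\end{example}

\begin{example}[Cluster degree]\label{ex:cluster}
Given a graph on $\{1,\dots,d\}$ of maximal degree $\Delta\ge1$, let
\[
\gd\nu=|\nu|+\min\Big\{\sum_{i=1}^l(|A_i|+\log d):\ l\ge0,\ A_i\text{ connected},\ \operatorname{supp}\nu\subset\bigcup_iA_i\Big\}.
\]
Walking around a spanning tree shows that there are at most $d\Delta^{2s}$ connected sets of size $s$.
With $e^t=6\Delta^2$, summing over the clusters and over the exponents in each cluster gives
\[
\sum_\nu e^{-t\gd\nu}\le\sum_{l\ge0}\Big(d^{1-t}\sum_{s\ge1}(2\Delta^2e^{-t})^s\Big)^l\le2 .
\]
So this degree has growth $h=\log(12\Delta^2)$, whatever the dimension.
\end{example}

Let $\Lambda$ be finite and downward closed.
The set $\Lambda+\Lambda$ is then downward closed, and we put $\mathcal P(\Lambda)=\operatorname{span}\{P_\nu:\nu\in\Lambda+\Lambda\}$.
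For each set $A$ of variables whose indicator $1_A$ lies in $\Lambda$, let $\Phi_A=(P_\nu)_{\nu+1_A\in\Lambda}$.
The \emph{localized SoS cone} is
\begin{equation}\label{eq:cone}
\mathcal C(\Lambda)=\Big\{\sum_A\Phi_A^\top M_A\Phi_A\prod_{k\in A}(1-x_k^2):\ M_A\succeq0\Big\}\subset\mathcal P(\Lambda).
\end{equation}
It has at most $|\Lambda|$ semidefinite blocks, each of size at most $|\Lambda|$.
The block $A=\emptyset$ is the model of \cite{ZZCS}.
The other blocks put the constant function in the interior of the cone.

\begin{lemma}\label{lem:cone}
If $g\in\mathcal P(\Lambda)$ and $\sum_\nu|(g-1)_\nu|\le1$, then $g\in\mathcal C(\Lambda)$.
\end{lemma}
\begin{proof}
It suffices to treat $1\pm P_\nu$ for $\nu\in\Lambda+\Lambda$.
Put $x_k=\cos\vartheta_k$.
The function $P_j(\cos\vartheta)$ is a convex combination of the $\cos i\vartheta$ with $i\le j$ \cite[Ch.~6]{AAR}.
So it suffices to treat $1\pm\prod_k\cos((\mu_k+\mu_k')\vartheta_k)$ with $\mu,\mu'\in\Lambda$.
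This function is the average, over all sign changes of the $\vartheta_k$, of
\[
1\pm\cos((\mu+\mu')\cdot\vartheta)
=\tfrac12\big(\cos(\mu\cdot\vartheta)\pm\cos(\mu'\cdot\vartheta)\big)^2
+\tfrac12\big(\sin(\mu\cdot\vartheta)\mp\sin(\mu'\cdot\vartheta)\big)^2 .
\]
Each bracket has the form $\sum_Aq_A(x)\prod_{k\in A}\sin\vartheta_k$ with $q_A\in\operatorname{span}\Phi_A$.
Averaging its square removes the cross terms and leaves $\sum_Aq_A^2\prod_{k\in A}(1-x_k^2)$.
\end{proof}

\subsection{Weighted Legendre norms}

For $r>1$, define a global norm and a local seminorm by
\[
\|F\|_r=\sum_\nu|F_\nu|\,r^{|\nu|},\qquad [F]_r=\max_k\|\partial_kF\|_r .
\]
We call $r$ the radius, and reserve $\|\cdot\|_\infty$ for the supremum on the cube.
The potentials we consider have $\|V\|_r$ of order $d$ and $[V]_r$ of order one.
We also need the operators
\[
\I_kF(x)=\int_{-1}^{x_k}(\E_kF-\E_{k-1}F)(x_1,\dots,x_{k-1},t)\,\dd t .
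\]
No constant in the next lemma depends on $d$, except where $d$ is displayed.

\begin{lemma}\label{lem:calc}
Let $1<r_0\le r\le R$ and $\kappa=2/(1-r_0^{-2})$.
\begin{enumerate}
\item[(a)] $\|F\|_\infty\le\|F\|_r$ and $\|FG\|_r\le\|F\|_r\|G\|_r$. The norm $\sum_\nu|F_\nu|R^{\gd\nu}$ is also submultiplicative.
\item[(b)] $\sum_k\|\partial_kF\|_r\le\kappa\|F\|_{r'}/(r'-r)$ for $r'>r$.
\item[(c)] If all components of $v$ and $v'$ have $\|\cdot\|_r$-norm at most $t$, then
\begin{gather*}
\|F\circ(\id+v)\|_r\le\|F\|_{r+\kappa t},\\
\|F\circ(\id+v)-F\circ(\id+v')\|_r\le\sum_k\|\partial_kF\|_{r+\kappa t}\|v_k-v_k'\|_r .
\end{gather*}
Outside the cube, $F$ is defined by its Legendre series.
\item[(d)] $\|F-\E F\|_r\le Rd\,[F]_r$, and
\[
\sum_k\|\I_kF\|_r\le R\|F\|_r,\qquad
\|\I_kF\|_r\le R^2[F]_r,\qquad
\sum_k\|\partial_j\I_kF\|_r\le2R[F]_r .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:calc}.
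\end{proof}

\subsection{Knothe--Rosenblatt maps of nearly uniform densities}

Let $g$ be smooth and positive, not necessarily normalized.
Its KR map $Q$ is the unique increasing triangular diffeomorphism of the cube with $Q_\sharp\rho\propto g$.
Its inverse is the Rosenblatt map
\begin{equation}\label{eq:rosenblatt}
S=\id+s,\qquad s_k=\I_kg/\E_{k-1}g ,
\end{equation}
which is explicit when $g$ is a polynomial.
Increasing triangular diffeomorphisms form a group, so a composition of KR maps is the KR map of the density it produces.

\begin{lemma}\label{lem:kr}
Keep the notation of Lemma~\ref{lem:calc}.
\begin{enumerate}
\item[(a)] If $\|g-1\|_r\le\frac12$ and $\|g^*-1\|_r\le\frac12$, their Rosenblatt maps satisfy
\[
\|s_k^*\|_r\le2R^2[g^*]_r,\qquad\sum_k\|s_k-s_k^*\|_r\le4R\|g-g^*\|_r .
\]
\item[(b)] If $\max_k\|s_k\|_r\le t$ with $t>0$ and $r'=r-3\kappa t\ge r_0$, then $Q=\id+v$ with $\max_k\|v_k\|_{r'}\le t$. In particular $\|F\circ Q\|_{r'}\le\|F\|_r$.
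\end{enumerate}
\end{lemma}
\begin{proof}
(a) The Neumann series gives $\|1/\E_{k-1}g\|_r\le2$, and likewise for $g^*$.
Hence $\|s_k^*\|_r\le2\|\I_kg^*\|_r$ and
\[
\|s_k-s_k^*\|_r\le2\|\I_k(g-g^*)\|_r+4\|\I_k(g^*-1)\|_r\|g-g^*\|_r .
\]
Now apply Lemma~\ref{lem:calc}(d).

(b) By Lemma~\ref{lem:calc}(b), $\sum_j\|\partial_js_k\|_{r'+\kappa t}\le\frac12$.
By Lemma~\ref{lem:calc}(c), the map $v\mapsto-s\circ(\id+v)$ is then a contraction of the ball $\max_k\|v_k\|_{r'}\le t$. Let $v$ be its fixed point.
The same bounds, applied to constant displacements, show that $z\mapsto u-s(z)$ is a contraction of the box $\max_k|z_k-u_k|\le t$, for each $u$ in the cube.
Both $u+v(u)$ and $Q(u)$ are fixed points in this box, so they coincide.
\end{proof}

\section{Variational density estimation in a weighted norm}\label{sec:fit}

For $\alpha\in\R$, the $\alpha$-divergence of unnormalized densities is $\mathrm D_\alpha(f\|g)=\E[g\,\phi_\alpha(f/g)]$, where $\phi_\alpha''(t)=t^{\alpha-2}$ and $\phi_\alpha(1)=\phi_\alpha'(1)=0$.
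Given points $\xi_1,\dots,\xi_N$ in the cube, write $\widehat\E F=\frac1N\sum_iF(\xi_i)$.
Following \cite{ZZCS}, each layer solves the convex program
\begin{equation}\label{eq:program}
\min_{g\in\mathcal C(\Lambda_p)}\ \widehat\E\big[g\,\phi_\alpha(f/g)\big].
\end{equation}
Multiplying $f$ by a positive constant multiplies the solution by the same constant, and leaves its KR map unchanged.

Let $\Pi$ be the orthogonal projection onto $\mathcal P(\Lambda_p)$. It has norm one at every radius.
Define its empirical version and a size parameter by
\[
\widehat\Pi F=\sum_{\nu\in\Lambda_p+\Lambda_p}w_\nu\,\widehat\E[FP_\nu]\,P_\nu,
\qquad \Gamma=|\Lambda_p|^2(3R^2)^{2p}.
\]
We call the points \emph{$\delta$-accurate} if $|(\widehat\E-\E)P_\mu|\le\delta\,r_0^{|\mu|}/\Gamma$ for all $\mu\in\N^d$.
In that case $|(\widehat\E-\E)[FP_\nu]|\le\delta R^{|\nu|}\|F\|_r/\Gamma$ for $r_0\le r\le R$.
Since $|\nu|\le2p$ on $\Lambda_p+\Lambda_p$, we get
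\begin{equation}\label{eq:proj}
\|(\widehat\Pi-\Pi)F\|_r\le\delta\|F\|_r,\qquad\|\widehat\Pi F\|_r\le\Gamma\|F\|_\infty .
\end{equation}

The next proposition describes how the solution reacts to a small analytic perturbation $Y$ of $\log f$ and to a much smaller rough perturbation $\zeta$.

\begin{proposition}\label{prop:fit}
There are $c,C>0$, depending only on $\alpha$, with the following property.
Let $r_0\le r\le R$, let $\delta\le c$, and let the points be $\delta$-accurate.
Suppose that $f=g^*e^{Y+\zeta}$, where
\[
\|g^*-1\|_r\le c,\qquad\|Y\|_r\le\delta,\qquad
\|g^*-\Pi g^*\|_r+\Gamma\|\zeta\|_\infty\le\sigma\le\delta .
\]
Then \eqref{eq:program} has a unique solution $g$, and $\|g-1\|_r\le\frac12$.
Moreover, $g$ and the residual $E=Y-\log(g/g^*)$ satisfy
\begin{align}
\|g-g^*\|_r&\le C\big(\|\Pi Y\|_r+\delta\|Y\|_r+\sigma\big),\label{eq:fit1}\\
\|E\|_r&\le\|Y\|_r+2\|g-g^*\|_r,\label{eq:fit2}\\
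\|\Pi E\|_r&\le C\big(\delta\|E\|_r+\sigma\big).\label{eq:fit3}
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fit}.
\end{proof}

By \eqref{eq:fit1}, a layer responds mainly to the projection of the error it inherits.
By \eqref{eq:fit3}, it leaves a residual whose projection is very small.
Together these facts prevent the error from being multiplied by a fixed factor at each layer.

\section{Sequential transport maps in high dimension}\label{sec:seq}

We study the following scheme.
Set $\T_0=\id$ and $\beta_\ell=\ell/L$.
For $\ell=1,\dots,L$, draw independent points from $\rho$ and solve \eqref{eq:program} with the pullback $f_\ell$ of \eqref{eq:pullback}.
Let $Q_\ell$ be the KR map of the solution, and put $\T_\ell=\T_{\ell-1}\circ Q_\ell$.
Each point costs one evaluation of $V$.
The output is $\widetilde\pi=(\T_L)_\sharp\rho$, and we track
\[
\err(\ell)=\big\|\log\big(\pi_{\beta_\ell}/(\T_\ell)_\sharp\rho\big)\big\|_\infty ,
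\]
where $\pi_\beta$ is normalized.

Our hypothesis concerns the exact KR map $T_\beta$ of $\pi_\beta$. It does not involve the computed layers.

\begin{assumption}\label{as}
There are $R>1$, $K>0$ and $B\ge d$ such that, for all $\beta\in[0,1]$, the function $W_\beta=V\circ T_\beta$ satisfies
\[
[W_\beta]_R\le K,\qquad\sum_{\nu\ne0}|(W_\beta)_\nu|\,R^{\gd\nu}\le B .
\]
\end{assumption}

For the total degree, the first inequality implies the second with $B=\max(1,RK)\,d$, by Lemma~\ref{lem:calc}(d).

\begin{theorem}\label{th:main}
Let $\alpha\in\R$, and let Assumption~\ref{as} hold for a generalized degree of growth $h$.
There are constants $C_0=C_0(\alpha,R)$ and $C_1=C_1(\alpha,R,K)$ with the following property.
Let $\varepsilon,\gamma\in(0,\frac12)$, let $J=\lceil C_0K\rceil$, and let $L\ge C_1B$ be a multiple of $J$.
Split the layers into $J$ consecutive stages of equal length.
In each layer of stage $j$, use degree $p_j$ and $N_j$ points, where
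\begin{equation}\label{eq:schedule}
p_j=\lceil C_1h\rceil^{J-j}\,\big\lceil C_1\log(L/\varepsilon)\big\rceil,
\qquad N_j\ge e^{C_1hp_j}\log(1/\gamma).
\end{equation}
Then, with probability at least $1-\gamma$, every program has a unique solution, this solution is positive, and $\widetilde\pi$ satisfies \eqref{eq:goal}.
\end{theorem}

The main step is the analysis of one stage.
From now on $\delta=1/L$ and $r_0=1+(R-1)/4$.

\begin{proposition}\label{prop:stage}
There are positive $\lambda,C_0,C_2$, depending only on $\alpha$ and $R$, such that the following holds under Assumption~\ref{as} whenever $C_1$ is large enough in terms of $\alpha,R,K$.
Let $J$ and $L$ be as in Theorem~\ref{th:main}.
Suppose that the layers $\ell_0+1,\dots,\ell_0+L/J$ use a common degree $p\ge C_1\log L$ and $\delta$-accurate points.
If $\err(\ell_0)\le e^{-C_2hp}$, then their programs have unique solutions, these are positive, and
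\[
\err(\ell_0+L/J)\le e^{-\lambda p}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:stage}. It rests on two observations.
First, although $V$ has size $d$, the errors in the norm $\|\cdot\|_r$ interact with $V$ only through the local seminorm $[W_\beta]_R$.
They grow by a factor $1+\mathcal O(\delta(1+Kp))$ per layer, and the exponentially small truncation error absorbs this growth over a stage.
Second, each composition lowers the radius, so this argument cannot run for the whole path.
At the start of a stage we therefore restart the analysis from the exact map $T_\beta$.
All earlier errors then enter as the rough perturbation $\zeta$, whose supremum is unchanged by composition.
This is why earlier stages need a higher degree.

\begin{proof}[Proof of Theorem~\ref{th:main}]
There are at most $d^i$ indices with $|\mu|=i$, and $r_0^{2i}\ge2i\log r_0$.
By Hoeffding's inequality, $N$ independent points fail to be $\delta$-accurate with probability at most
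\[
\sum_{i\ge1}2d^i\exp\big(-iN(\delta/\Gamma)^2\log r_0\big).
\]
This is at most $\gamma/L$ if $N\log r_0\ge(L\Gamma)^2\log(4dL/\gamma)$.
In stage $j$ we have $d\le L\le e^{p_j}$ and $\Gamma\le e^{2hp_j}(3R^2)^{2p_j}$, so \eqref{eq:schedule} ensures this for large $C_1$.
Thus all layers have $\delta$-accurate points with probability at least $1-\gamma$.

On this event we apply Proposition~\ref{prop:stage} to the stages in turn.
We have $\err(0)=0$, and $\lambda p_j\ge C_2hp_{j+1}$ if $C_1\ge C_2/\lambda$.
Hence $\err(L)\le e^{-\lambda p_J}$, which is at most $\varepsilon$ if $C_1\ge1/\lambda$.
\end{proof}

\begin{remark}[Consequences of the uniform bound]
By \eqref{eq:goal}, every $\alpha$-divergence between $\pi$ and $\widetilde\pi$ is $\mathcal O_\alpha(\varepsilon^2)$.
For any single point $x$, the ratio $e^{-V(x)}/\widetilde\pi(x)$ gives the normalizing constant within a factor $e^{\pm\varepsilon}$.
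Every conditional density is accurate within a factor $e^{\pm2\varepsilon}$, for every value of the conditioning variables.
\end{remark}

\subsection{Validation of Assumption~\ref{as} for Gibbs densities}

We begin with weak interactions.
The proof uses a triangular velocity field along the tempering path, as in \cite{HDP}, and expands the flow in powers of the coupling, as in L\"uscher's trivializing maps \cite{Lus}.
The series is bounded by the shrinking-radius argument of the Cauchy--Kovalevskaya theorem \cite{Nir}.

Given a graph on the variables, we say that $F$ is \emph{$q$-local} if every $\nu\ne0$ with $F_\nu\ne0$ has its support inside a connected set of at most $q$ variables.

\begin{proposition}\label{prop:weak}
For $1<R'<R$ there is $\theta_0=\theta_0(R',R)>0$ with the following property, for any ordering of the variables.
If $[U]_R\le\theta_0$ and $T$ is the KR map of $e^{-U}$, then every $F$ with $[F]_R<\infty$ satisfies
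\[
F\circ T=\sum_{j\ge0}F^{(j)},\qquad[F^{(j)}]_{R'}\le2^{-j}[F]_R .
\]
If $U$ and $F$ are $q$-local, then $F^{(j)}$ is $q(j+1)$-local.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

Next we allow strong interactions.
Group the variables into $n$ blocks $\mathbf x_i\in[-1,1]^a$, so that $d=an$, and consider
\begin{equation}\label{eq:chain}
V(x)=\sum_{i=1}^nH_i(\mathbf x_i,\mathbf x_{i+1})+\sum_{A\subset\{1,\dots,n\},\ |A|\le q}U_A(\mathbf x_A),
\end{equation}
where $H_n$ does not depend on its second argument.
Let $\Omega_\varrho=\{z\in\mathbb C:\operatorname{dist}(z,[-1,1])<\varrho\}$.
For a real function that extends holomorphically when each of its variables ranges over $\Omega_\varrho$, let $|\cdot|_\varrho$ be the supremum of the modulus of the extension.

A \emph{dyadic ordering} lists the blocks in decreasing order of the largest power of two dividing their index, with ties broken arbitrarily.
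The \emph{interaction graph} joins two variables if they lie in the same or in adjacent blocks, or if their blocks belong to a set $A$ with $U_A\ne0$.

\begin{proposition}\label{prop:chain}
For all $a,q\ge1$ and $\varrho,H>0$ there is $\theta>0$ with the following property.
Suppose that
\[
\max_i|H_i|_\varrho\le H,\qquad\max_i\sum_{A\ni i}|U_A|_\varrho\le\theta,
\]
and use a dyadic ordering.
Then \eqref{eq:chain} satisfies Assumption~\ref{as} for the total degree, with $R$, $K$ and $B/d$ depending only on $a,q,\varrho,H$.
For every $\tau>0$, it also satisfies Assumption~\ref{as} for the cluster degree of the interaction graph, with $R$, $K$ and $B/d^{1+\tau}$ depending only on $a,q,\varrho,H,\tau$.
\end{proposition}

The proof, in Appendix~\ref{app:chain}, reduces the chain to a weakly coupled system by decimation, a classical device in one-dimensional statistical mechanics \cite{CO}.
The dyadic ordering keeps the domain of analyticity of the resulting map independent of the decimation length.

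We can now state bounds that involve only $V$.
By \emph{cost} we mean the number of evaluations of $V$ plus the total size of the programs \eqref{eq:program}, which we assume are solved exactly.

\begin{corollary}\label{cor:cost}
Fix $\alpha\in\R$ and $\gamma\in(0,\frac12)$.
In each of the following cases, for every $\varepsilon\in(0,\frac12)$, the scheme achieves \eqref{eq:goal} with probability at least $1-\gamma$.
The implied constants and $J$ do not depend on $d$ or $\varepsilon$.
\begin{enumerate}
\item[(i)] Suppose that $R>1$ and $[V]_R\le\theta$, for a sufficiently small $\theta=\theta(\alpha,R)>0$.
With any ordering, $\mathcal O(d)$ layers of a common total degree $\mathcal O(\log(d/\varepsilon))$ suffice. The cost is $d^{\mathcal O(\log(d/\varepsilon))}$.
\item[(ii)] Under the hypotheses of Proposition~\ref{prop:chain}, $\mathcal O(d)$ layers of total degree $\mathcal O((\log d)^{J-1}\log(d/\varepsilon))$ suffice. The cost is $\exp\mathcal O((\log d)^J\log(d/\varepsilon))$.
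\item[(iii)] Suppose in addition to (ii) that the interaction graph is known and has bounded degree.
For every $\tau>0$, $\mathcal O(d^{1+\tau})$ layers of cluster degree $\mathcal O(\log(d/\varepsilon))$ suffice. The cost is $(d/\varepsilon)^{\mathcal O(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
With the smallest admissible $L$ and $N_j$, the cost in Theorem~\ref{th:main} is $e^{\mathcal O(hp_1)}$.
For (i), apply Proposition~\ref{prop:weak} with $U=\beta V$, $F=V$ and $R'=(1+R)/2$.
It gives $[W_\beta]_{R'}\le2\theta$.
For small $\theta$ we may therefore take $K=1/C_0(\alpha,R')$, so that $J=1$.
Parts (ii) and (iii) follow from Proposition~\ref{prop:chain}, with $h=\log(d+1)$ and $h=\log(12\Delta^2)$ respectively.
\end{proof}

\begin{example}
For $V(x)=b^\top x+\frac12x^\top Mx$ with $M$ symmetric, $[V]_R=\max_k(|b_k|+R\sum_j|M_{kj}|)$.
So (i) covers dense mean-field models with small fields and small absolute row sums.
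Taking $a=1$, $U_A=0$ and a fixed double well $H_i(x_i)$ in (iii) gives a target with $2^d$ modes.
\end{example}

\subsection{A lower bound on the number of layers}

The next bound holds for all bridging densities, orderings and fitting procedures.

\begin{theorem}\label{th:lower}
Let $Q_1,\dots,Q_L$ be diffeomorphisms of the cube.
Suppose that each $(Q_\ell)_\sharp\rho$ has its density in $\mathcal P(\Lambda^{(\ell)})$, where $\Lambda^{(\ell)}$ is downward closed and $|\Lambda^{(\ell)}|\le m$.
If $\widetilde\pi=(Q_1\circ\dots\circ Q_L)_\sharp\rho$ is within total variation distance $\frac12$ of $\pi$, then
\[
2L\log m\ge-\log\E\sqrt\pi-\log2 .
\]
For $V=\theta\sum_kx_k$ with $\theta>0$, the right-hand side is $c_\theta d-\log2$, where $c_\theta=\frac12\log\frac{\theta/2}{\tanh(\theta/2)}>0$.
\end{theorem}
\begin{proof}
Every downward closed set $\Lambda$ satisfies $\sum_{\nu\in\Lambda}w_\nu\le|\Lambda|^2$ \cite{CCMNT}.
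A probability density $g$ has $|g_\nu|=w_\nu|\E[gP_\nu]|\le w_\nu$, so the density of each layer is at most $m^4$.
By the change of variables formula, $\widetilde\pi\le m^{4L}$.
Therefore
\[
\tfrac12\le\E\min(\pi,\widetilde\pi)\le\E\sqrt{\pi\widetilde\pi}\le m^{2L}\,\E\sqrt\pi .
\]
The last statement follows by integrating one variable at a time.
\end{proof}

For small $\theta$, this product target belongs to all three classes of Corollary~\ref{cor:cost}.
A bounded number of layers thus needs exponentially many features.
Layers of quasi-polynomial size need $L\ge d/\operatorname{polylog}d$, and layers of polynomial size need $L\gtrsim d/\log d$.

\begin{remark}[The contraction hypothesis]
For the same target, consecutive normalized tempered densities satisfy $\mathrm D_{1/2}\le2\mathrm D_1\le\theta^2d/L^2$.
Assumption~2 of \cite{ZZCS} asks that each layer reduce the divergence by a factor $\omega<1$.
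For $\alpha=\frac12$, the analysis there then bounds the final error by $\omega(1-\sqrt\omega)^{-2}\theta^2d/L^2$.
By Theorem~\ref{th:lower}, this assumption cannot hold with $\omega$ independent of $d$ when $\sqrt d\ll L\ll d/\log m$.
Closeness of consecutive bridging densities is therefore not enough to determine the number of polynomial layers.
\end{remark}

\section{Conclusion and outlook}

For weak analytic interactions, and for weakly perturbed analytic chains in a dyadic ordering, the tempered scheme with localized SoS layers has quasi-polynomial cost.
For the second class the cost is polynomial on known graphs of bounded degree.
A single polynomial layer can have exponential cost on the same classes, and the number of layers we use is optimal up to a polylogarithmic factor, or up to $d^\tau\log d$ in the polynomial case.

The exponents in Corollary~\ref{cor:cost} grow quickly with the strength of the chain, and we have not optimized them.
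We do not know whether Theorem~\ref{th:main} holds without the localizing blocks in \eqref{eq:cone}, or with a constant degree when $K$ is large.
It also remains open whether adaptive index sets give polynomial cost for dense interactions, and how far Assumption~\ref{as} extends on lattices of dimension two or more.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:calc}}\label{app:calc}

(a) The product $P_iP_j$ is a convex combination of the $P_l$ with $l\le i+j$ \cite[\S6.8]{AAR}.
Hence $P_\nu P_\mu$ is a convex combination of the $P_{\nu'}$ with $\nu'\le\nu+\mu$.
Both weights are nondecreasing and submultiplicative, which proves the product bounds. The supremum bound follows from $|P_\nu|\le1$.

(b) We have $P_j'=\sum_l(2l+1)P_l$, where $l=j-1,j-3,\dots$
So $\|P_j'\|_r\le\kappa jr^{j-1}$, and $\sum_k\|\partial_kP_\nu\|_r\le\kappa|\nu|r^{|\nu|-1}$.
Conclude with $jr^{j-1}(r'-r)\le(r')^j$.

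(c) By the bound in (b), a univariate polynomial $G$ of degree at most $j$ satisfies $\|G'\|_r\le\kappa(j/r)\|G\|_r$.
Iterating gives $\|P_j^{(i)}\|_r/i!\le\binom ji\kappa^ir^{j-i}$.
By Taylor's formula and (a), $\|P_j(x_k+v_k)\|_r\le(r+\kappa t)^j$.
Multiplying over $k$ and summing over $\nu$ proves the first inequality.
The second follows by applying the first to $\partial_kF$ along the segment from $v$ to $v'$.

(d) The operator $\I_k$ keeps the terms whose last active variable is $x_k$.
In each of them it replaces $P_j(x_k)$ by $(P_{j+1}-P_{j-1})(x_k)/(2j+1)$, which multiplies the norm by at most $R$.
Each term is kept for at most one $k$, so $\sum_k\|\I_kF\|_r\le R\|F\|_r$.

Let $F^{[k]}$ be the sum of the terms of $F$ with $\nu_k\ne0$.
It is the antiderivative of $\partial_kF$ in $x_k$ with mean zero in that variable.
The same formula, together with $P_1'=P_0$, gives $\|F^{[k]}\|_r\le R\|\partial_kF\|_r$.
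This proves the bounds on $F-\E F$ and on $\I_kF=\I_kF^{[k]}$.
Finally, $\partial_j\I_kF$ vanishes for $k<j$, equals $\E_jF^{[j]}$ for $k=j$, and equals $\I_k\partial_jF$ for $k>j$.
Summing over $k$ gives the last bound. \qed

\subsection{Proof of Proposition~\ref{prop:fit}}\label{app:fit}

All norms without a subscript are at radius $r$.
Let $\psi(t)=(e^{\alpha t}-1)/\alpha$, with $\psi(t)=t$ if $\alpha=0$.
The derivative of $g\,\phi_\alpha(f/g)$ with respect to $g$ is $-\psi(\log(f/g))$.
Put $E(g)=Y-\log(g/g^*)$, so that $\log(f/g)=E(g)+\zeta$.
A positive $g\in\mathcal P(\Lambda_p)$ is thus a stationary point of the objective exactly when it is a fixed point of
\[
\mathcal N(g)=g+\widehat\Pi\psi(E(g)+\zeta)
=g+\widehat\Pi\psi(E(g))+\widehat\Pi\big(e^{\alpha E(g)}\psi(\zeta)\big).
\]

Consider the ball $\{g\in\mathcal P(\Lambda_p):\|g-\Pi g^*\|\le c'\}$, where $c'$ is a small constant and $c$ is much smaller than $c'$.
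On this ball $\|g-1\|\le\frac12$, and the derivative of $\mathcal N$ is
\[
y\mapsto(\Pi-\widehat\Pi)y-\widehat\Pi\big((e^{\alpha E(g)}/g-1)\,y\big)
-\widehat\Pi\big((e^{\alpha\zeta}-1)e^{\alpha E(g)}y/g\big).
\]
By \eqref{eq:proj} and Lemma~\ref{lem:calc}(a), its norm is at most $\delta+C(c+c')+C\sigma\le\frac12$.
At the center of the ball, $\|E(\Pi g^*)-Y\|\le2\sigma$.
Since $\|\psi(Y)-Y\|\le C\|Y\|^2\le C\delta\|Y\|$, we obtain
\[
\|\mathcal N(\Pi g^*)-\Pi g^*\|\le\|\Pi Y\|+C\delta\|Y\|+C\sigma\le c'/2 .
\]
The contraction principle gives a fixed point $g$ in the ball, and it satisfies \eqref{eq:fit1}.

By Lemma~\ref{lem:cone}, $g\in\mathcal C(\Lambda_p)$.
The objective is strictly convex in the values $g(\xi_i)$.
These values determine an element of $\mathcal P(\Lambda_p)$, because $\widehat\Pi$ is injective on that space by \eqref{eq:proj}.
Hence $g$ is the unique solution of \eqref{eq:program}.

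The logarithm is $2$-Lipschitz on the ball of radius $\frac12$ around $1$, which gives \eqref{eq:fit2}.
In particular $\|E\|\le C\delta$.
The fixed point equation gives $\|\widehat\Pi\psi(E)\|\le C\sigma$, and so
\[
\|\Pi E\|\le\|(\Pi-\widehat\Pi)E\|+\|\widehat\Pi(E-\psi(E))\|+C\sigma
\le\delta\|E\|+C\|E\|^2+C\sigma .
\]
This is \eqref{eq:fit3}. \qed

\subsection{Proof of Proposition~\ref{prop:stage}}\label{app:stage}

Here $C$ denotes constants that depend only on $\alpha$ and $R$.
We write $T^\sharp\pi=(\pi\circ T)\det\nabla T$ for a pullback.
Set
\[
\bar r=1+\tfrac34(R-1),\qquad e^{-4\lambda}=\bar r/R,\qquad\sigma=2e^{-4\lambda p},\qquad t=7R^2K\delta .
\]
For $0\le i\le L/J$, let $b_i=\beta_{\ell_0+i}$ and $r^{(i)}=\bar r-3\kappa ti$.
The total decrease of the radius is at most $21\kappa R^2/C_0$.
For large $C_0$ we therefore have $r^{(i)}\ge1+\frac12(R-1)$ and $r^{(i)}+\kappa t\le R$.

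\medskip\noindent\emph{Step 1: earlier errors act as bounded noise.}
Let $\eta=\err(\ell_0)$, which is at most $\frac12$.
Then $\T_{\ell_0}^\sharp\pi_{b_0}=e^z$ with $\|z\|_\infty=\eta$.
The map $T_{b_0}^{-1}\circ\T_{\ell_0}$ is increasing and triangular, and it pushes $e^z\rho$ to $\rho$.
So it is the Rosenblatt map of $e^z$.
By \eqref{eq:rosenblatt}, it moves each coordinate by at most $2(e^{2\eta}-1)\le8\eta$.
Hence $\|V\circ\T_{\ell_0}-W_{b_0}\|_\infty\le8Kd\eta$.
For every $\beta\in[0,1]$,
\[
\T_{\ell_0}^\sharp\pi_\beta\propto e^{z-(\beta-b_0)V\circ\T_{\ell_0}},
\qquad T_{b_0}^\sharp\pi_\beta\propto e^{-(\beta-b_0)W_{b_0}} .
\]
Define an auxiliary map, used only in the analysis, by $\T_i^\flat=T_{b_0}\circ Q_{\ell_0+1}\circ\dots\circ Q_{\ell_0+i}$.
Pulling two densities back by the same map only composes their ratio with that map.
Therefore, for all $i$ and $\beta$,
\begin{equation}\label{eq:shadow}
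\T_{\ell_0+i}^\sharp\pi_\beta\propto e^{\zeta}\,(\T_i^\flat)^\sharp\pi_\beta
\quad\text{for some $\zeta$ with}\quad\|\zeta\|_\infty\le(1+8Kd)\eta .
\end{equation}
For large $C_1$ we have $1+8Kd\le L\le e^p$.
Since $\Gamma\le e^{Chp}$, we can fix $C_2$ so that $\Gamma\|\zeta\|_\infty\le\sigma/2$.

\medskip\noindent\emph{Step 2: the error recursion.}
We construct functions $Z_i$ and $D_i$, starting from $Z_0=D_0=0$, such that
\[
(\T_i^\flat)^\sharp\pi_{b_i}\propto e^{Z_i},\qquad D_i=V\circ\T_i^\flat-W_{b_i}.
\]
By \eqref{eq:shadow}, the function fitted by the next layer is proportional to $g^*e^{Y+\zeta}$, where
\[
g^*=\exp\big(-\delta(W_{b_i}-\E W_{b_i})\big),\qquad Y=Z_i-\delta D_i .
\]
Let $g$ be the fitted density with this normalization, and let $E=Y-\log(g/g^*)$.
Let $Q=S^{-1}$ be the KR map of $g$, and let $S^*$ be the Rosenblatt map of $g^*$.
Since $g^*\propto T_{b_i}^\sharp\pi_{b_{i+1}}$, we have $T_{b_i}=T_{b_{i+1}}\circ S^*$, and so $W_{b_i}=W_{b_{i+1}}\circ S^*$.
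We may therefore take
\begin{equation}\label{eq:recursion}
Z_{i+1}=E\circ Q,\qquad
D_{i+1}=\big(D_i+W_{b_{i+1}}\circ S^*-W_{b_{i+1}}\circ S\big)\circ Q .
\end{equation}

By Assumption~\ref{as} and Lemma~\ref{lem:calc}(a), $\sum_\nu|(g^*-1)_\nu|R^{\gd\nu}\le e^{\delta B}-1$.
For large $C_1$ this is at most $\min(c,\frac12)$, with $c$ from Proposition~\ref{prop:fit}.
Every index outside $\Lambda_p+\Lambda_p$ has $\gd\nu>p$.
So, for $r\le\bar r$,
\begin{equation}\label{eq:gstar}
\|g^*-\Pi g^*\|_r\le(\bar r/R)^p=\sigma/2,\qquad[g^*]_r\le\tfrac32K\delta .
\end{equation}

\medskip\noindent\emph{Step 3: a majorant.}
Put $\Theta=\delta(1+Kp)$.
For constants $C_3,C_4$ chosen in Step 4, which depend only on $\alpha$ and $R$, let
\[
X_0=0,\qquad X_{i+1}=(1+C_4\Theta)X_i+C_4\sigma .
\]
Take $C_0\ge C_4/\lambda$.
Since $p\ge C_1\log L$ and $L\ge C_1$, for large $C_1$ and all $i\le L/J$ we have
\begin{equation}\label{eq:X}
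X_i\le C_4L\sigma\,e^{C_4(1+Kp)/J}\le2C_4e^{C_4}Le^{-3\lambda p}\le e^{-2\lambda p}\le\delta\min(1,K).
\end{equation}
We may also assume $\sigma\le\delta\le c$, $K\delta\le1$ and $1/p\le(R-1)/4$.
We claim that
\begin{equation}\label{eq:induction}
\|Z_i\|_{r^{(i)}}+K^{-1}\|D_i\|_{r^{(i)}}\le X_i,
\qquad\|\Pi Z_i\|_{r^{(i)}}\le C_3(\Theta X_i+\sigma).
\end{equation}

\medskip\noindent\emph{Step 4: the induction.}
The claim is trivial for $i=0$.
Assume it for $i$, and write $r=r^{(i)}$ and $r'=r^{(i+1)}$.
Then $\|Y\|_r\le X_i\le\delta$ and $\|Y-Z_i\|_r\le K\delta X_i\le\Theta X_i$.
Proposition~\ref{prop:fit} applies, so $g$ exists, is unique and is positive.
By \eqref{eq:fit1},
\[
\|g-g^*\|_r\le C(1+C_3)(\Theta X_i+\sigma).
\]
Combining this with \eqref{eq:fit2}, and taking $C_4$ large in terms of $C_3$, we get
\begin{equation}\label{eq:key}
\|E\|_r+K^{-1}\|D_i\|_r+4R\|g-g^*\|_r\le X_{i+1}.
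\end{equation}
In particular $\|g-g^*\|_r\le K\delta$, by \eqref{eq:X}.
Lemma~\ref{lem:kr}(a) and \eqref{eq:gstar} now show that $\|s_k^*\|_r$ and $\|s_k\|_r$ are at most $t$.
By Lemmas~\ref{lem:calc}(c) and~\ref{lem:kr}(a),
\[
\|W_{b_{i+1}}\circ S^*-W_{b_{i+1}}\circ S\|_r
\le[W_{b_{i+1}}]_R\sum_k\|s_k-s_k^*\|_r\le4RK\|g-g^*\|_r .
\]
By Lemma~\ref{lem:kr}(b), composition with $Q$ has norm at most one from radius $r$ to radius $r'$.
So \eqref{eq:recursion} and \eqref{eq:key} give the first inequality of \eqref{eq:induction} for $i+1$.

For the second, let $r''=r'-1/p\ge r_0$.
The range of $\Pi$ consists of polynomials of total degree at most $2p$, so $\|\Pi F\|_{r'}\le e^2\|F\|_{r''}$.
Lemma~\ref{lem:calc}(b) and (c) give
\[
\|E\circ Q-E\|_{r''}\le t\sum_k\|\partial_kE\|_{r''+\kappa t}\le\kappa tp\,\|E\|_r .
\]
Together with \eqref{eq:fit3} and \eqref{eq:key}, this yields
\[
\|\Pi Z_{i+1}\|_{r'}\le\|\Pi E\|_r+e^2\kappa tp\,\|E\|_r\le C(\Theta X_{i+1}+\sigma).
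\]
The last constant does not depend on $C_3$ or $C_4$.
We take it as $C_3$, and then fix $C_4$, $C_0$ and $C_1$ in that order.
This proves \eqref{eq:induction}.

Finally, take $i=L/J$ in \eqref{eq:shadow} and \eqref{eq:induction}.
The probability density $\T_{\ell_0+i}^\sharp\pi_{b_i}$ is proportional to $e^{Z_i+\zeta}$.
Normalizing at most doubles the supremum of the logarithm, so
\[
\err(\ell_0+L/J)\le2(e^{-2\lambda p}+\sigma)\le e^{-\lambda p}
\]
for large $C_1$. \qed

\subsection{Proof of Proposition~\ref{prop:weak}}\label{app:weak}

We use Lemma~\ref{lem:calc} with $r_0=R'$.
Define $\{G,F\}=\sum_k(\I_kG)\,\partial_kF$.
Then
\[
\partial_j\{G,F\}=\sum_k(\partial_j\I_kG)\,\partial_kF+\sum_k(\I_kG)\,\partial_k\partial_jF .
\]
For $R'\le r<r'\le R$, parts (a), (b) and (d) of the lemma give
\begin{equation}\label{eq:bracket}
[\{G,F\}]_r\le\frac{C\,[G]_r[F]_{r'}}{r'-r},\qquad\|\{G,F\}\|_r\le dR^2[G]_r[F]_r,
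\end{equation}
with $C=C(R',R)$.
Define
\[
F^{(0)}=F,\qquad F^{(j+1)}=\frac1{j+1}\sum_{i+l=j}\{U^{(i)},F^{(l)}\},
\]
where $U^{(i)}$ is the sequence obtained for $F=U$.

With $M=7eC\theta_0$, we prove by induction, for all $F$ at once, that
\[
[F^{(j)}]_r\le\frac{[F]_R}{(j+1)^2}\Big(\frac M{R-r}\Big)^j\qquad(R'\le r<R).
\]
For the term $(i,l)$, use \eqref{eq:bracket} with $r'=r+(R-r)/(l+1)$.
The induction hypothesis, or the definition when $l=0$, gives
\[
\frac{[F^{(l)}]_{r'}}{r'-r}\le\frac{e(l+1)\,[F]_R\,M^l}{(l+1)^2(R-r)^{l+1}} .
\]
The induction closes because $l+1\le j+1$ and
\[
\sum_{i+l=j}\frac1{(i+1)^2(l+1)^2}
=\frac1{(j+2)^2}\sum_{i+l=j}\Big(\frac1{i+1}+\frac1{l+1}\Big)^2\le\frac7{(j+2)^2}.
\]
Choose $\theta_0$ so that $M\le(R-R')/2$. Then $[F^{(j)}]_{R'}\le2^{-j}[F]_R$.

It remains to identify the sum.
By \eqref{eq:bracket}, the series $F_t=\sum_jt^jF^{(j)}$ converges in $\|\cdot\|_{R'}$ for $|t|<2$, together with its first derivatives.
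It solves
\[
\partial_tF_t=v_t\cdot\nabla F_t,\qquad v_t=(\I_kU_t)_k .
\]
The field $v_t$ is smooth and triangular, and its $k$-th component vanishes on the faces $x_k=\pm1$.
Hence the flow defined by $\partial_tS_t=-v_t\circ S_t$ and $S_0=\id$ consists of increasing triangular diffeomorphisms of the cube.
The equation for $F_t$ gives $F_t\circ S_t=F$.
Since $\operatorname{div}v_t=U_t-\E U_t$, Liouville's formula gives
\[
\partial_t\log\det\nabla S_t=-U_t\circ S_t+\E U_t=-U+\E U_t .
\]
Thus $\det\nabla S_1\propto e^{-U}$. This means that $S_1=T^{-1}$, and so $F_1=F\circ T$.

Finally, $\{P_\nu,P_\mu\}$ vanishes unless the supports of $\nu$ and $\mu$ intersect, and it depends only on the variables in their union.
The bracket of a $q_1$-local and a $q_2$-local function is therefore $(q_1+q_2)$-local.
The last statement follows by induction. \qed

\subsection{Proof of Proposition~\ref{prop:chain}}\label{app:chain}

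Fix $\beta\in[0,1]$.
The constants $c,C$ and the widths $\varrho_1,\varrho_2,\varrho_3$ below depend only on $a,\varrho,H$.
Set $H_i=0$ for $i\notin\{1,\dots,n\}$.
Blocks with such indices appear in the formulas as dummy variables on which nothing depends.

\medskip\noindent\emph{Step 1: transfer kernels.}
For $i<j$, let $G_{ij}(\mathbf x_i,\mathbf x_j)$ be the uniform average of $\exp(-\beta\sum_{i\le l<j}H_l)$ over the blocks strictly between $i$ and $j$.
By Cauchy's estimate, there is $\varrho_1\le\varrho/2$ such that moving each coordinate of $\mathbf x_i$ and $\mathbf x_j$ from the cube by a complex amount smaller than $\varrho_1$ multiplies the integrand by a factor within $\frac12$ of $1$.
Hence $\log G_{ij}$ is holomorphic on $\Omega_{\varrho_1}^{2a}$, and $|\log G_{ij}-\log G_{ij}(0,0)|_{\varrho_1}\le4H+1$.
Define
\[
\chi_{ij}(\mathbf x,\mathbf y)=\log G_{ij}(\mathbf x,\mathbf y)-\log G_{ij}(\mathbf x,0)-\log G_{ij}(0,\mathbf y)+\log G_{ij}(0,0).
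\]
An integral operator whose kernel takes values in $[e^{-H},e^H]$ has projective diameter at most $4H$.
By Birkhoff's theorem \cite{Bir}, it contracts Hilbert's projective metric by the factor $\tanh H$.
So $|\chi_{ij}|\le4H(\tanh H)^{j-i-1}$ for real arguments.
Since $\chi_{ij}$ is also bounded on $\Omega_{\varrho_1}^{2a}$, the two-constants theorem \cite[\S4.3]{Ran}, applied to one variable at a time, gives
\begin{equation}\label{eq:chi}
|\chi_{ij}|_{\varrho_1/2}\le Ce^{-c(j-i)} .
\end{equation}

\medskip\noindent\emph{Step 2: a local map.}
Let $b$ be a power of two, to be chosen later, and call a block \emph{coarse} if $b$ divides its index.
Let
\[
\pi^0\propto\exp\Big(-\beta\sum_iH_i-\sum_{i\in b\mathbb Z}\chi_{i,i+b}(\mathbf x_i,\mathbf x_{i+b})\Big),
\]
and let $\Psi$ be its KR map.
The marginal of the coarse blocks is proportional to $\prod_{i\in b\mathbb Z}G_{i,i+b}\,e^{-\chi_{i,i+b}}$, so these blocks are independent.
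They come first in the ordering.

Now let $i$ be another block, and let $s<b$ be the largest power of two dividing $i$.
The blocks $i\pm s$ are dummy or precede $i$, and all other blocks between them come after $i$.
By the Markov property, the density of $\mathbf x_i$ given its predecessors is proportional to $G_{i-s,i}G_{i,i+s}$.
It is therefore proportional to
\begin{equation}\label{eq:conditional}
\exp\big(\varphi_i(\mathbf x_i)+\chi_{i-s,i}(\mathbf x_{i-s},\mathbf x_i)+\chi_{i,i+s}(\mathbf x_i,\mathbf x_{i+s})\big),
\qquad|\varphi_i|_{\varrho_1}\le C .
\end{equation}
The density of a coarse block has the same form without the terms $\chi$.
Thus $x=\Psi(u)$ is computed recursively by $\mathbf x_i=\Psi^i(\mathbf u_i;\mathbf x_{i-s},\mathbf x_{i+s})$, where $\Psi^i$ is the $a$-dimensional KR map of \eqref{eq:conditional}.
It follows that $\mathbf x_i$ depends only on the $\mathbf u_j$ with $|j-i|\le b$, and only on $\mathbf u_i$ if $i$ is coarse.

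We show that $\Psi$ is holomorphic on a neighborhood whose width does not depend on $b$.
On a small enough complex neighborhood of fixed width, the partial averages of \eqref{eq:conditional} are bounded and bounded away from zero, by the argument of Step 1.
By \eqref{eq:rosenblatt}, its Rosenblatt map is then holomorphic and bounded there.
After shrinking the neighborhood, this map has a triangular Jacobian with bounded inverse, and by \eqref{eq:chi} its derivatives in $\mathbf x_{i\pm s}$ are at most $Ce^{-cs}$.
By the holomorphic implicit function theorem, $\Psi^i$ extends to $\Omega_{\varrho_2}^{3a}$ for some $\varrho_2\le\varrho_1/2$.
There its derivatives are at most $C$ in $\mathbf u_i$ and at most $Ce^{-cs}$ in $\mathbf x_{i\pm s}$.

Let $u\in\Omega_{\varrho_3}^d$.
For $s=b,b/2,\dots,1$, let $y_s$ be the largest distance from $[-1,1]$ of a coordinate of a block $\mathbf x_i$ whose index is divisible by $s$.
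As long as these distances stay below $\varrho_2$,
\[
y_b\le C\varrho_3,\qquad y_s\le\max\big(y_{2s},\ C\varrho_3+Ce^{-cs}y_{2s}\big).
\]
So $y_s\le2C\varrho_3$ at all levels where $Ce^{-cs}\le\frac12$.
The number of remaining levels is bounded independently of $b$.
Hence $y_1<\varrho_2$ for a suitable $\varrho_3<\varrho_2$, and $\Psi$ maps $\Omega_{\varrho_3}^d$ holomorphically into $\Omega_{\varrho_2}^d$.

\medskip\noindent\emph{Step 3: the remainder is weak.}
Choose $1<R_1<R_2$ such that the closed Bernstein ellipse of parameter $R_2$ lies in $\Omega_{\varrho_3}$.
For a function $F$ of $l$ variables, the standard estimate for Legendre coefficients \cite[\S3]{CDV} reads
\[
|F_\nu|\le C^l\,|F|_{\varrho_3}\,w_\nu R_2^{-|\nu|}.
\]
By Lemma~\ref{lem:calc}(b), this gives $[F]_{R_1}\le C^l|F|_{\varrho_3}$ with a larger $C$.

We have $\Psi^\sharp\pi_\beta\propto e^{-\widetilde U}$, where
\[
\widetilde U=\Big(\beta\sum_AU_A-\sum_{i\in b\mathbb Z}\chi_{i,i+b}\Big)\circ\Psi .
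\]
Each $\chi_{i,i+b}\circ\Psi$ involves at most $2a$ variables, and each variable occurs in at most two such terms.
Each $U_A\circ\Psi$ involves at most $qa(2b+1)$ variables, and it involves block $j$ only if $A$ meets $[j-b,j+b]$.
The same reasoning applies to the terms $H_i\circ\Psi$.
Hence, for $\theta\le1$,
\[
[\widetilde U]_{R_1}\le Ce^{-cb}+C_b\theta,\qquad[V\circ\Psi]_{R_1}\le C_b ,
\]
where $C_b$ also depends on $b$ and $q$.

Let $R'=(1+R_1)/2$.
Since $R_1$ does not depend on $b$, we can choose first $b$ and then $\theta$ so that $[\widetilde U]_{R_1}\le\theta_0(R',R_1)$.
If $T$ is the KR map of $e^{-\widetilde U}$, then $T_\beta=\Psi\circ T$.
Proposition~\ref{prop:weak} with $F=V\circ\Psi$ gives
\[
W_\beta=\sum_jF^{(j)},\qquad[F^{(j)}]_{R'}\le2^{-j}C_b .
\]
So Assumption~\ref{as} holds for the total degree, with radius $R'$ and $K=2C_b$.

\medskip\noindent\emph{Step 4: the cluster degree.}
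Both $\widetilde U$ and $V\circ\Psi$ are $q'$-local in the interaction graph, with $q'=(q+2)a(2b+1)$.
So every index in the expansion of $F^{(j)}$ satisfies $\gd\nu\le|\nu|+q'(j+1)+\log d$.
Choose $R\in(1,R']$ with $R^{q'}\le\frac32$ and $\log R\le\tau$.
Then $[W_\beta]_R\le2C_b$, and Lemma~\ref{lem:calc}(d) gives
\[
\sum_{\nu\ne0}|(W_\beta)_\nu|R^{\gd\nu}
\le\sum_{j\ge0}\big(\tfrac32\big)^{j+1}d^{\tau}\cdot Rd\,2^{-j}C_b=6RC_b\,d^{1+\tau}.
\]
This proves the second statement. \qed

\end{document}
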